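# Exact Reward Recovery via Causal Flips: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models can mistake spurious attributes of an answer for the causes of its quality. Srivastava et al. (2025) counter this with pairs of answers that differ in one causal attribute. Their main theorem bounds the error of $\ell_1$ minimization on $m$ such pairs, with $k$ causal and $\ell$ spurious attributes. **That theorem is false as printed**, and we refute it with a three-term reward. We then prove a repaired theorem with a stronger conclusion. If the attribute distribution has a positive *margin* $\kappa$, then $m\ge 280\,\kappa^{-2}k^2\log(k+\ell)$ pairs recover every causal quadratic reward **exactly** with high probability, whether or not it is sparse. Positive margin is necessary for this conclusion, and the dependence on $k$ is optimal up to logarithms even for the original bound. The proof is a single induction over the samples and uses no result from sparse recovery or empirical process theory.

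## 1 Introduction

A reward model fitted to preference data may learn to score length or formatting in place of quality. The CROME method of Srivastava et al. (2025) addresses this by rewriting an answer along one causal attribute at a time.

To explain why this works, its authors study Boolean attributes and quadratic rewards. Their argument classifies eight kinds of feature correlations, deduces an incoherence estimate by concentration, and finishes with a Lasso analysis. The incoherence estimate is incorrect, however, and so is the resulting theorem. This leaves the following question.

> When do single-attribute counterfactuals determine the true reward, and how directly can this be proved?

We answer it by bounding the probability of failure directly, without a Gram matrix. Our contributions are as follows.

1. **A Short Proof of Exact Recovery.** With positive margin and enough samples, the claimed bound holds with its left side equal to zero (Theorem 2).
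2. **The Weakest Condition for Exact Recovery.** Positive margin is necessary. The margin is also bounded below, independently of $k$ and $\ell$, in a model that allows arbitrary dependence among spurious attributes and strong causal–spurious correlation (Proposition 3).
3. **Necessity of the Repair.** The printed theorem cannot hold without both a condition on the distribution (Proposition 4) and a lower bound on $m$ (Proposition 5).

## 2 Related Works

Causal approaches to reward hacking include data augmentation (Liu et al., 2024; Srivastava et al., 2025) and factored representations (Yang et al., 2026). Our subject is Theorem 2 in the June 2025 arXiv version of Srivastava et al., stated informally there as Theorem 1. The model and the estimator are theirs. We know of no other proof or correction of that theorem.

Our first step is the standard null space argument (Donoho and Huo, 2001; Cohen et al., 2009). The margin is a first-moment analogue of the compatibility constant (van de Geer and Bühlmann, 2009). The closest probabilistic work is the small-ball method (Koltchinskii and Mendelson, 2015; Tropp, 2015), together with the recovery results of van de Geer and Muro (2014) and Lecué and Mendelson (2017). These works pass from a population lower bound to the sample through symmetrization, contraction and concentration, or through VC bounds and Maurey's method. Such tools could also be applied here.

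We replace them with one elementary inequality. The comparison with a randomly signed sum of rows comes from that literature. The idea of changing one sample at a time comes from the proof of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12).

## 3 Causal Framework for Reward Recovery

### 3.1 Attributes and Rewards

**Assumption 1 (Reward Model).** An answer has causal attributes $C\in\{\pm1\}^k$, with $k\ge2$, and spurious attributes $S\in\{\pm1\}^\ell$. Their joint law is $P$. The features are the
$$p=\tfrac12(k+\ell)(k+\ell+1)$$
multilinear monomials of degree one or two. For $b\in\mathbb R^p$, let $R_b$ be the polynomial with coefficients $b$. Write $b=b_{\rm C}+b_{\rm SP}$, where $b_{\rm C}$ collects the monomials involving only $C$. The true reward is $R^*=R_\theta$, where $\theta$ is *causal*, meaning $\theta_{\rm SP}=0$.

The original model also requires $\|\theta\|_0\ll k^2$. We will not need this.

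### 3.2 Counterfactual Augmentation

**Assumption 2 (Causal Flips).** The $m$ pairs are independent. For each, draw $(C,S)\sim P$ and an independent uniform index $i\in\{1,\dots,k\}$, and negate $C_i$. The other causal attributes are held fixed. The spurious attributes are not descendants of $C$, so they too are unchanged.

Each row of $\mathbf F\in\mathbb R^{m\times p}$ records the change in the features across one pair. The observed reward differences are $\mathbf F\theta$, and the estimator is
$$\hat\theta\in\arg\min\{\|b\|_1:\ \mathbf Fb=\mathbf F\theta\}.\tag{1}$$

### 3.3 The Claimed Guarantee

Let $\mathcal N$ index the $c_2k$ largest entries of $\theta$ in magnitude. Srivastava et al. claim that, for constants $c_2,c_3>0$,
$$\|\hat\theta-\theta\|_2\le c_3\,\|\theta_{\mathcal N^c}\|_1\left(\frac4k+\sqrt{\frac{8\log(k+\ell)}{m}}\right)\tag{2}$$
with high probability, which in their proof means $1-(k+\ell)^{-4}$. Their statement restricts neither $P$ nor $m$. The last step of their argument needs $m\gtrsim k^2\log^2(k+\ell)$.

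## 4 Theoretical Analysis

**Intuition and Analytical Approach.** Recovery can fail only if some direction with at least half its mass on causal monomials satisfies all $m$ homogeneous constraints. We remove these constraints one at a time. In place of each, we multiply the weight of every direction by a randomly signed exponential factor.

An exchange never lowers the largest weight, because directions that satisfied the constraint receive the factor one. On average it raises the largest weight by an amount controlled by the margin. Once all constraints are gone, the largest weight is easy to bound from above. It must therefore have been unlikely that any direction satisfied them all.

### 4.1 Main Theoretical Result (Informal)

> **Theorem 1 (Informal Statement).** If the margin of $P$ is bounded below, then $O(k^2\log(k+\ell))$ causal flips suffice for (1) to recover every causal reward exactly, with high probability. In particular, (2) holds. If the margin is zero, no number of flips guarantees exact recovery.

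Theorem 2 and Proposition 3 in Appendix B give the formal statements.

**Implications:** At fixed margin, the spurious dimension enters only through a logarithm in the sample size. That sample size is a logarithmic factor smaller than the original argument needs. Exact recovery, originally claimed for $O(k)$ nonzero coefficients, extends to all $k(k+1)/2$ causal coefficients.

## 5 Discussion, Conclusion and Future Work

Causal flips cancel purely spurious features, but they cannot resolve every redundancy among attributes. The margin measures the remaining obstruction. Once it is positive, the proof needs only that each feature is bounded and changes with probability at most $2/k$.

**Future Work.** It would be useful to find an equally short argument for noisy preference labels or imperfect rewrites.

## References

- A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 22, 2009.
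- D. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Trans. Inform. Theory*, 47, 2001.
- S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.
- G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 19, 2017. arXiv:1401.2188.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- T. Liu et al. RRM: Robust reward model training mitigates reward hacking. arXiv:2409.13156, 2024.
- P. Srivastava, H. Singh, R. Madhavan, et al. Robust reward modeling via causal rubrics. arXiv:2506.16507, 2025. A later version appeared at ICLR 2026.
- J. Tropp. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*. Birkhäuser, 2015.
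- S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.*, 3, 2009.
- S. van de Geer and A. Muro. On higher order isotropy conditions and lower bounds for sparse quadratic forms. *Electron. J. Stat.*, 8, 2014. arXiv:1405.5995.
- Y. Yang et al. Factored causal representation learning for robust reward modeling in RLHF. arXiv:2601.21350, 2026.

---

# Supplementary Material

- Appendix A states what is not proved.
- Appendix B contains the whole proof of the recovery theorem.
- Appendix C shows that positive margin is necessary, and bounds it from below.
- Appendix D refutes the printed theorem.

## A Limitations

We do not prove (2) for all $P$ and $m$, because that statement is false. Our condition on $P$ is necessary for exact recovery of all causal rewards, but the weaker bound (2) might hold for some laws of zero margin. The necessary and sufficient sample sizes differ by a factor of order $\log^2(k+\ell)$. We have not optimized the constants or the dependence on $\kappa$.

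## B Theoretical Analysis

### B.1 Formal Setup

Write the rows of $\mathbf F$ as $2f_1,\dots,2f_m$, where the $f_t$ are independent copies of a vector $f$. A flip negates the monomials containing the flipped attribute and fixes all others. Hence, for each coordinate $a$,
$$f(a)\in\{0,\pm1\},\qquad \Pr[f(a)\ne0]\le 2/k.\tag{3}$$

Define
$$K=\{h\in\mathbb R^p:\ \|h\|_1=1,\ \|h_{\rm SP}\|_1\le\tfrac12\},\qquad \mu=\min_{h\in K}\mathbb E|\langle f,h\rangle|.$$
By (3), $\mu\le2/k$. The **margin** of $P$ is $\kappa=k^{3/2}\mu$. This scaling makes the lower bound in Proposition 3(c) independent of dimension.

### B.2 Exact Recovery under the Boolean Model

**Theorem 2.** Under Assumptions 1 and 2, with probability at least
$$1-(k+\ell)^3\exp\left(-\frac{\kappa^2m}{40k^2}\right),$$
every causal $\theta$ is the unique solution of its program (1).

**Remark.** If $\kappa>0$ and $m\ge280\,\kappa^{-2}k^2\log(k+\ell)$, this probability is at least $1-(k+\ell)^{-4}$. On that event, (2) holds for all causal $\theta$ at once, for any $c_2,c_3>0$.

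*Proof.* **Step 1: Failure requires a kernel vector in $K$.** Suppose that $h\neq0$, that $\theta+h$ is feasible, and that $\|\theta+h\|_1\le\|\theta\|_1$. Then $\mathbf Fh=0$ and
$$\|h_{\rm SP}\|_1\le\|\theta\|_1-\|\theta+h_{\rm C}\|_1\le\|h_{\rm C}\|_1,$$
so $h/\|h\|_1\in K$. It therefore suffices to bound $q=\Pr[K\cap\ker\mathbf F\ne\varnothing]$.

**Step 2: Exchange constraints for weights.** Let $\lambda=k\mu/8\le1/4$. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent fair signs, independent of the data. For $0\le t\le m$, put
$$K_t=\{h\in K:\langle f_s,h\rangle=0\text{ for all }s>t\},\qquad w_t(h)=\exp\Big(\lambda\sum_{s\le t}\varepsilon_s\langle f_s,h\rangle\Big).$$
Let $M_t=\max_{K_t}w_t$, with $M_t=0$ if $K_t$ is empty. Then $\mathbb EM_0=q$. We claim that, for $1\le t\le m$,
$$\mathbb EM_t\ge(1+\lambda\mu/2)\,\mathbb EM_{t-1}.\tag{4}$$

Condition on all $(f_s,\varepsilon_s)$ with $s\ne t$. This fixes $K_t$ and $w_{t-1}$. If $K_t$ is empty, then $M_t=M_{t-1}=0$. Otherwise, fix a maximizer $h^*$ of $w_{t-1}$ on the compact set $K_t$, and let $w^*=w_{t-1}(h^*)$.

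Since $K_{t-1}\subseteq K_t$ and $w_t=w_{t-1}$ on $K_{t-1}$, both $M_t$ and $w^*$ are at least $M_{t-1}$. Also, because $e^z\ge1+z$,
$$M_t\ge w_t(h^*)\ge w^*+\lambda w^*\varepsilon_t\langle f_t,h^*\rangle.$$
Use this when its last term is positive, and use $M_t\ge M_{t-1}$ otherwise. With $z_+=\max(z,0)$, we get
$$M_t\ge M_{t-1}+\lambda w^*\big(\varepsilon_t\langle f_t,h^*\rangle\big)_+.$$
As $h^*$ is fixed, the positive part has conditional mean $\frac12\mathbb E|\langle f,h^*\rangle|\ge\mu/2$. Taking expectations and using $w^*\ge M_{t-1}$ proves (4).

**Step 3: Bound the final weight.** Let $W=\sum_{t\le m}\varepsilon_tf_t$. Vectors in $K$ have unit $\ell_1$ norm, so
$$M_m\le e^{\lambda\|W\|_\infty}\le\sum_{a=1}^p\big(e^{\lambda W(a)}+e^{-\lambda W(a)}\big).$$
Put $x=2\lambda^2/k=\kappa^2/(32k^2)$. Independence, (3), and $\cosh\lambda-1\le\lambda^2$ give
$$\mathbb EM_m\le2p\Big(1+\frac2k(\cosh\lambda-1)\Big)^m\le2p(1+x)^m.$$
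Finally, $\lambda\mu/2=2x$, $x\le1/8$, and $2p\le(k+\ell)^3$. Iterating (4) yields
$$q\le2p\left(\frac{1+x}{1+2x}\right)^m\le2p\,e^{-4xm/5}\le(k+\ell)^3\exp\left(-\frac{\kappa^2m}{40k^2}\right).\qquad\blacksquare$$

## C The Margin Condition

**Proposition 3.**

**(a)** If $\kappa=0$, there is a causal $\theta$ that, for every $m$, is almost surely not the unique solution of (1).

**(b)** If $1,C_1,\dots,C_k,S_1,\dots,S_\ell$ are linearly independent as random variables, then $\kappa>0$.

**(c)** Suppose each $S_j$ takes each sign with probability at least $\delta>0$. Suppose also that, given $S$ and possibly a latent variable $U$, the $C_i$ are independent and take each sign with probability at least $\delta$. Then $\kappa\ge\delta^2/4$.

**Remark.** In (c), the spurious attributes may be arbitrarily dependent, and even duplicated. They may also predict the causal attributes well. For example, each $C_i$ may independently agree with a fair spurious attribute with probability $0.9$.

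*Proof.* **(a)** Choose $h\in K$ with $\langle f,h\rangle=0$ almost surely, and set $\theta=h_{\rm C}$. Then $\theta-h=-h_{\rm SP}$ is a different feasible vector whose $\ell_1$ norm is no larger.

For the other parts, fix $h\in K$. Denote its coefficients on $C_i$, $C_iC_{i'}$ and $C_iS_j$ by $\alpha_i$, $\alpha_{ii'}=\alpha_{i'i}$ and $\gamma_{ij}$. When $C_i$ is flipped, $\langle f,h\rangle=-C_iL_i$, where
$$L_i=\alpha_i+\sum_{i'\ne i}\alpha_{ii'}C_{i'}+\sum_j\gamma_{ij}S_j.$$
Thus $\kappa=\sqrt k\,\min_{h\in K}D(h)$, where $D(h)=\sum_i\mathbb E|L_i|$.

**(b)** Since $h_{\rm C}\neq0$, some $L_i$ has a nonzero coefficient, so $D(h)>0$. Compactness of $K$ gives $\kappa>0$.

**(c)** Let $y=\sum_{i<i'}|\alpha_{ii'}|$. We have $\sum_i|\alpha_i|\ge\frac12-y$, $\sum_{i,j}|\gamma_{ij}|\le\frac12$, and $|\mathbb ES_j|\le1-2\delta$. Therefore
$$D(h)\ge\sum_i|\mathbb EL_i|\ge\big(\tfrac12-y\big)-2y-\tfrac12(1-2\delta)=\delta-3y.\tag{5}$$

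For a second bound we use Khintchine's inequality: if $X=\sum_iu_i\varepsilon_i$ with independent fair signs, then $\mathbb E|X|\ge\|u\|_2/\sqrt3$. This follows from $\mathbb EX^4\le3\|u\|_2^4$ and Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. With at most $k$ terms, it gives $\mathbb E|X|\ge\|u\|_1/\sqrt{3k}$.

Let $C'$ be a conditionally independent copy of $C$ given $(S,U)$, and let $\xi=(C-C')/2\in\{0,\pm1\}^k$. Given $(S,U)$, the coordinates of $\xi$ are independent and symmetric. Each is nonzero with probability at least $2\delta(1-\delta)\ge\delta$. Apply the triangle inequality to $L_i(C,S)-L_i(C',S)$, and then Khintchine's inequality given $(S,U)$ and the support of $\xi$:
$$\mathbb E|L_i|\ge\mathbb E\Big|\sum_{i'\ne i}\alpha_{ii'}\xi_{i'}\Big|\ge\frac{\delta}{\sqrt{3k}}\sum_{i'\ne i}|\alpha_{ii'}|.$$
Summing over $i$ gives
$$D(h)\ge\frac{2\delta y}{\sqrt{3k}}\ge\frac{\delta y}{\sqrt k}.\tag{6}$$
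Use (5) if $y\le\delta/4$, and (6) otherwise. In both cases $D(h)\ge\delta^2/(4\sqrt k)$. $\blacksquare$

## D Counterexamples to the Unrestricted Statement

### D.1 A Condition on the Distribution Is Needed

**Proposition 4.** Let $k\ge\max(4,3/c_2)$ and let $\ell$ be arbitrary. There are a law $P$ with unbiased attributes and a 3-sparse causal $\theta$ such that, for every $m$ and $c_3$, every solution of (1) violates (2) almost surely.

*Proof.* Let $C_3=C_1$ and $C_4=C_2$, with all attributes otherwise independent and fair. Take
$$R^*=C_1C_2-C_2C_3+C_3C_4,\qquad\text{so that}\qquad R^*-C_1C_4=(C_1-C_3)(C_2-C_4).$$
Both factors vanish on each sampled answer, and at least one still vanishes after a single flip. Hence the monomial $C_1C_4$ is feasible in (1), and $\|\hat\theta\|_2\le\|\hat\theta\|_1\le1$. It follows that $\|\hat\theta-\theta\|_2\ge\sqrt3-1$. But $\mathcal N$ contains the support of $\theta$, so the right side of (2) is zero. $\blacksquare$

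**Remark.** Mixing this law with an $\eta$ fraction of the uniform law gives full support, while failure still has probability at least $1-\eta m$. So the required sample size must depend quantitatively on $P$.

**Remark.** The original proof asserts that every entry of $\mathbf F^{\mathsf T}\mathbf F/m-\mathbf I$ has magnitude at most $4/k+8\log(k+\ell)/\sqrt m$. In fact, the diagonal entries of $\mathbf F^{\mathsf T}\mathbf F/m$ have mean $0$, $4/k$ or $8/k$. Off-diagonal entries of order $1/k$ are therefore not small relative to the diagonal.

### D.2 Nearly Quadratically Many Samples Are Needed

**Proposition 5.** Let $P$ be any law and let $k\le m\le k^2/9$. There is a nonzero causal $\theta$, with at most $(9m/k)^2$ nonzero entries, such that with probability at least $1/2$ some solution of (1) satisfies
$$\|\hat\theta-\theta\|_2\ge\frac{k}{18m}\|\theta\|_1.$$

**Remark.** If $m\log(k+\ell)=o(k^2)$, then $\|\theta\|_0=o(k^2)$ and the bracket in (2) is $o(k/m)$. So (2) fails in this range for any fixed $c_3$, even with independent fair attributes.

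*Proof.* Let $r=\lceil8m/k\rceil\le9m/k\le k$. Set $\theta=1$ on the $r(r+1)/2$ monomials in $C_1,\dots,C_r$, and $\theta=0$ elsewhere. The corresponding columns of $\mathbf F$ vanish outside the rows that flip one of these $r$ attributes. The expected number of such rows is $mr/k\le r^2/8$. By Markov's inequality, there are at most $r^2/4$ of them with probability at least $1/2$.

Choose a solution $\hat\theta$ of smallest support. The columns on its support are linearly independent, by a standard argument (compare Foucart and Rauhut, 2013, Theorem 3.1). Indeed, along a nonzero kernel vector supported there, the $\ell_1$ norm is locally affine, hence constant by optimality. Moving until a coordinate vanishes would then give a solution of smaller support.

So $\hat\theta$ is nonzero on at most $r^2/4$ coordinates of the support of $\theta$, and zero on at least $r^2/4$ of them. Since $\|\theta\|_1\le r^2$,
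$$\|\hat\theta-\theta\|_2\ge\frac r2\ge\frac{\|\theta\|_1}{2r}\ge\frac{k}{18m}\|\theta\|_1.\qquad\blacksquare$$
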